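# Anonymous vs. Solo Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymous algorithm knows a preference matrix up to a random permutation of its rows and queries the users adaptively. We show that every such algorithm can be simulated by a *solo* algorithm, which knows the same matrix but queries only one user. The simulation reproduces the execution from the position of that user, up to squared Hellinger distance $\varepsilon$ on average over the rows. The expected number of queries per user grows by a factor $\mathcal O(1/\varepsilon)$, regardless of the size of the matrix, and this factor is optimal. We obtain a direct sum theorem for inputs drawn without replacement, valid for every task with a bounded loss per user. For independent noisy answers and a fixed query budget per user, we determine the overhead up to a factor $\log^2(1/\varepsilon)$. All bounds concern queries, not computation time.

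## 1 Introduction

Competitive analysis needs an opponent that is well informed but still has to work. In query problems, an opponent that sees the input has almost nothing left to do. Uitto and Wattenhofer [19] therefore proposed an *anonymous* opponent, which knows the preference vectors of the $n$ users but not who owns which vector. They considered one task, finding a liked item for every user, and showed that a fixed order of the items is within a constant factor of this opponent.

Is this a property of their task, or of anonymous knowledge itself? An anonymous algorithm learns about a user by querying the others, since a vector that belongs to somebody else cannot be hers. It may interleave its queries arbitrarily, and it may classify a user whom it has never asked anything. We want to know how much such reasoning can be worth.

We compare it with *solo* algorithms, which know the list of vectors and query a single user. If the users were independent, a solo algorithm could invent the other $n-1$ users and run the anonymous algorithm on them. This fails for a shuffled list. The others own exactly the vectors that the real user does not own, so inventing them amounts to identifying her.

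Nevertheless, a simulation exists. Its error is the squared Hellinger distance between the real and the simulated view of one user, averaged over her possible vectors.

- **Simulation (Theorem 1).** For any matrix, an anonymous algorithm with $c$ expected queries per user can be simulated with error $\varepsilon$ by a solo algorithm with $\mathcal O(c/\varepsilon)$ expected queries. For any task with losses in $[0,1]$, an average loss of $\delta$ becomes at most $(\sqrt\delta+\sqrt\varepsilon)^2$.
- **Optimality (Theorem 2).** The factor $1/\varepsilon$ is necessary in both statements, already for binary matrices and $\delta=0$.
- **Noise (Theorem 3).** If the answers are independent random draws and each user is queried at most $T$ times, then $\mathcal O(T\varepsilon^{-1}\log^2(1/\varepsilon))$ queries suffice. No assumption is made on the answer distributions, apart from a finite range.

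Thus, once a small constant error is tolerated, reasoning across users saves only a constant factor, whatever the task. The guarantee concerns one user at a time, not the joint distribution of all outputs. The simulation makes errors, so it does not subsume the error-free bound of [19] for their particular task.

Our algorithm *rehearses* the anonymous algorithm with one real user and made-up answers for the others. A rehearsal can be far from the real execution. The core of the paper is to show that a bad rehearsal makes progress towards identifying the real user, in a measure whose total range is at most $1$.

## 2 Related Work

The closest work is [19], which introduced the model, following an earlier study of ignorant algorithms that know nothing about the matrix [18]. Its analysis counts the edges of a graph of consistent user–vector pairs and then applies the Min Sum Set Cover argument of Feige, Lovász, and Tetali [7]. Both steps are specific to finding a 1-entry. Opponents that know the input up to relabeling also appear in the study of instance optimality [1, 9], recently for scheduling [16].

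Direct sum theorems for query complexity were proved by Jain, Klauck, and Santha [12] and by Ben-David and Kothari [4], with sharper forms in [5, 6, 17]. In these results, the inputs are unrestricted tuples or independent samples. In our setting, the algorithm knows the exact multiset of inputs.

In statistics, anonymous and solo algorithms correspond to the permutation-invariant and the simple oracle of compound decision theory [8, 11]. Han and Niles-Weed [10] bounded the gap between these oracles for bounded losses, assuming that the answer distributions have bounded $\chi^2$-diameter. Liang and Han [13] sharpened the underlying estimates and treated Gaussian and Poisson models in detail. These results concern non-adaptive observations and use no additional samples. Ours pays with additional queries, but allows adaptivity and mutually singular distributions, such as the rows of a matrix.

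We borrow three techniques. The entropy estimate in Lemma 2 is Radhakrishnan's proof of Bregman's theorem [14], with the marginal probabilities as weights, as in Anari and Rezaei [2]. Stopping after a random number of steps, so that a bounded potential hardly moves, is familiar from correlation rounding [15]. Lemma 6 uses the cut-and-paste identity of Bar-Yossef et al. [3].

## 3 Model

There is a set $U$ of $n$ users, a set $V$ of $n$ *types*, and $m$ items. A hidden bijection $\pi:U\to V$ is chosen uniformly at random. Querying a user of type $v$ about item $b$ returns an independent draw from a distribution $\kappa_v(\cdot\mid b)$ on a finite set. The answers are *exact* if these distributions are point masses, in which case the types are the rows of a matrix. Different types may have identical rows.

An *anonymous algorithm* $A$ knows $V$ and $\kappa$. It draws a seed from a finite set and then follows a finite decision tree of queries. The tree is defined for all answer sequences, including impossible ones. The *transcript* $\tau$ consists of the seed, the queries, and the answers. The *cost* $c(A)$ is the expected number of queries divided by $n$. We say that $A$ has *budget* $T$ if no branch queries a user more than $T$ times.

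The *view* of user $u$ is the pair $(\tau,u)$. Let $P_v$ be the distribution of the view of $\pi^{-1}(v)$, and let $c_v$ be the expected number of queries to this user. Note that $c(A)$ is the average of the $c_v$.

A *solo algorithm* knows $V$, $\kappa$, and $A$, and queries a single user of unknown type. Its cost is the expected number of queries when this type is uniform in $V$.

We write $D$ for relative entropy in nats, and
$$h^2(P,Q)=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2 .$$
Recall that $h$ is a metric, bounds the total variation distance, and does not increase under processing. Moreover, $h^2$ is jointly convex and at most $\min\{2,D(P\|Q)\}$.

**Definition 1.** *Let $S_v$ be the output distribution of a solo algorithm on type $v$, where the output is a view or a failure symbol $\bot$. Its error as a simulation of $A$ is $\frac1n\sum_v h^2(P_v,S_v)$.*

A *task* consists of a finite output set $\Gamma$ and a loss function $\ell:V\times\Gamma\to[0,1]$. An anonymous algorithm assigns an output to each user as a function of her view. For both kinds of algorithms, the *loss* is the expected loss averaged over the types. An output does not have to be verifiable from the answers.

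**Lemma 1.** *If $A$ has loss $\delta$, then a simulation with error $\varepsilon$ yields a solo algorithm with the same queries and loss at most $(\sqrt\delta+\sqrt\varepsilon)^2$.*

*Proof.* Apply the output rule of $A$ to the simulated view $z$, with an arbitrary output on $\bot$, and let $\ell(v,z)$ be the resulting loss. The vectors with entries $\sqrt{\ell(v,z)P_v(z)/n}$ and $\sqrt{\ell(v,z)S_v(z)/n}$ have Euclidean distance at most $\sqrt\varepsilon$. Their squared norms are the two losses. □

## 4 Rehearsals

Suppose that the type of the real user is believed to lie in a nonempty set $C\subseteq V$, and let $k=|C|$. We define the experiment that we would like to perform, and then a substitute that a solo algorithm can perform.

In the *real experiment*, we choose $X\in C$ uniformly, run $A$ on an independent uniform $\pi$, and mark the user $u=\pi^{-1}(X)$. We also disclose the restriction $\rho$ of $\pi^{-1}$ to $V\setminus C$, although $A$ does not use it. The *record* is $Z=(\rho,u,\tau)$. Let $Z_i$ be its prefix up to the $i$-th answer, so that $Z_0$ consists of $\rho$, $u$, and the seed.

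We write $R$ for the distribution of $(X,Z)$, and $R_x$ for that of $Z$ given $X=x$. Under $R_x$, the view $(\tau,u)$ has distribution $P_x$, whichever set $C$ we use. The set $U_\rho=\pi^{-1}(C)$ is determined by $\rho$, and

$$\text{given } (\pi,\tau), \text{ the user } u \text{ is uniform in } U_\rho. \tag{1}$$

For a prefix $z$, let $R(z)$ be its probability, and let $R(a\mid z)$ be the conditional probability that the next answer is $a$. For a complete record $z$, let $p_z(x)=R(X=x\mid Z=z)$. If $R(z)=0$, we take both conditional distributions to be uniform. We abbreviate $p=p_Z(X)$.

**Definition 2.** *A rehearsal on $C$ draws $Z_0$ as in the real experiment and runs $A$. Queries to $u$ are forwarded to the real user. A query to any other user, made at prefix $z$, is answered by a draw from $R(\cdot\mid z)$.*

Let $Q_x$ be the distribution of the record of a rehearsal when the real user has type $x\in V$. For every prefix $z$, we have

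$$Q_x(z)=\alpha_x(z)\,\beta(z), \tag{2}$$

where $\alpha_x(z)$ is the product of $\kappa_x(a\mid b)$ over the queries to $u$, and $\beta$ does not depend on $x$. Put $Q(x,z)=Q_x(z)/k$ for $x\in C$.

The real answers of the other users carry information about $X$, whereas the rehearsed ones do not. Accordingly, we call
$$\Lambda=\Lambda(C)=D(R\|Q)$$
the *leak* of $C$. It bounds the error of a rehearsal, since

$$\frac1k\sum_{x\in C}h^2(R_x,Q_x)=h^2(R,Q)\le\Lambda. \tag{3}$$

## 5 Learning from the Others

We bound the leak in two steps. First, we show that it can be large only if the real experiment often comes close to identifying $X$. Then, we show that in this case the rehearsal does so as well.

### 5.1 Bounding the Leak

For $k\ge2$, let $t_j=(k-j)/(k-1)$ and define
$$\varphi(s)=\frac1k\sum_{j=1}^k\ln\Big(\frac kj\big(1-t_j(1-s)\big)\Big),\qquad s\in[0,1],$$
with $\varphi(0)=-\infty$. For $k=1$, let $\varphi=0$. In this case $R=Q$ and the next two lemmas are trivial, so their proofs assume $k\ge2$.

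**Lemma 2.** $\Lambda\le\mathbb E_R[\varphi(p)]$.

*Proof.* Suppose that round $i$ of the real experiment asks user $w_i$ about item $b_i$ and receives $a_i$. Put
$$\xi_i=\ln\frac{\kappa_{\pi(w_i)}(a_i\mid b_i)}{R(a_i\mid Z_{i-1})}.$$
Since $R(X,Z)=p\cdot R(Z_0)\prod_iR(a_i\mid Z_{i-1})$, Definition 2 gives
$$\ln\frac{R(X,Z)}{Q(X,Z)}=\ln(kp)-\sum_{i:\,w_i=u}\xi_i .$$
By (1), the probability $R(a_i\mid Z_{i-1})$ does not depend on $u$. Hence $\xi_i$ is a function of $(\pi,\tau)$. It vanishes if $w_i\notin U_\rho$, because then $\rho$ discloses the type of $w_i$.

Using (1) again, the sum over the queries to $u$ has expectation $\frac1k\mathbb E\sum_i\xi_i$. By Bayes' rule, $\sum_i\xi_i=\ln(k!\,\mathbb P[\pi\mid\rho,\tau])$. With $H$ denoting entropy, we get

$$\Lambda=\mathbb E_R[\ln(kp)]-\frac{\ln k!}{k}+\frac{H(\pi\mid\rho,\tau)}k . \tag{4}$$

Now condition on $(\rho,\tau)$, and let $q_w$ be the conditional distribution of $\pi(w)$ for $w\in U_\rho$. Fix an order of $U_\rho$. Consider the process that gives each user $w$ in turn an unused type from $C$, with probability proportional to $q_w$, and fails if no unused type has positive weight. It produces $\pi$ with probability $\prod_w q_w(\pi(w))/q_w(C_w)$, where $C_w$ consists of the types that $\pi$ gives to $w$ and to the later users. Gibbs' inequality yields
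$$H(\pi\mid\rho,\tau)\le\mathbb E\sum_{w\in U_\rho}\big(\ln q_w(C_w)-\ln q_w(\pi(w))\big).$$

We average over a uniformly random order. For fixed $\pi$ and $w$, the size $j=|C_w|$ is uniform in $\{1,\dots,k\}$. Given $j$, the set $C_w$ consists of $\pi(w)$ and a uniform $(j-1)$-subset of the other types in $C$. Thus $q_w(C_w)$ has mean $1-t_j(1-q_w(\pi(w)))$. By (1), $p_Z=q_u$, and Jensen's inequality gives
$$\frac{H(\pi\mid\rho,\tau)}k\le\mathbb E_R\Big[\frac1k\sum_j\ln\big(1-t_j(1-p)\big)-\ln p\Big].$$
Substituting into (4) proves the claim. □

The bound of Lemma 2 refers to the real experiment, which we cannot perform. To move to the rehearsal, we use the standard inequality

$$\mathbb E_R[f]\le\Lambda+\mathbb E_Q[e^f-1], \tag{5}$$

which follows by applying $\ln y\le y-1$ to $y=e^fQ/R$. The function $f$ may equal $-\infty$ outside the support of $R$.

With $f=\varphi(p)$, the leak would cancel and we would learn nothing. We need a multiple of $\varphi$ strictly larger than $1$ whose exponential is still concave.

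**Lemma 3.** *Let $F=e^{4\varphi/3}$.*

*(a) The function $\varphi$ is nondecreasing, $\varphi(1/k)=0$, and $\varphi\le1$.*

*(b) The function $F$ is concave on $[0,1]$.*

*(c) For $s\ge1/k$, we have $F(s)-1\le12\,(\sqrt s-1/\sqrt k)$.*

*Proof.* For (a), every summand of $\varphi$ is nondecreasing and vanishes at $1/k$. Moreover, $\varphi(1)=\ln k-\frac1k\ln k!\le1$.

For (b), fix $s>0$, let $t$ be uniform in $\{t_1,\dots,t_k\}$, and put $g=1/(1-t(1-s))$. Then $\varphi'(s)=\mathbb E[tg]$ and $\varphi''(s)=-\mathbb E[t^2g^2]$. Since $g$ is nondecreasing in $t$, Chebyshev's sum inequality with weights $t$ gives $\mathbb E[t]\,\mathbb E[t^2g]\ge\mathbb E[t^2]\,\mathbb E[tg]$. Together with Cauchy–Schwarz,
$$\mathbb E[t^2g^2]\ge\frac{\mathbb E[t^2g]^2}{\mathbb E[t^2]}\ge\frac{\mathbb E[t^2]}{\mathbb E[t]^2}\,\mathbb E[tg]^2\ge\frac43\,\mathbb E[tg]^2,$$
because $\mathbb E[t]=\frac12$ and $\mathbb E[t^2]=\frac{2k-1}{6(k-1)}\ge\frac13$. Hence $\varphi''+\frac43(\varphi')^2\le0$, which means $F''\le0$. Concavity extends to $s=0$ by continuity.

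For (c), let $ks\ge1$. Then $ks+j-1\ge\max\{ks,j\}\ge\sqrt{ksj}$, and so
$$\varphi'(s)=\frac1k\sum_{j=1}^k\frac{k-j}{(k-j)s+j-1}\le\sum_{j=1}^k\frac1{ks+j-1}\le\frac2{\sqrt s}.$$
Integrating from $1/k$ gives $\varphi(s)\le4(\sqrt s-1/\sqrt k)$. Finally, $e^{4y/3}-1\le3y$ for $y\in[0,1]$. □

### 5.2 Progress

In this subsection, the answers are exact. A rehearsal may still be expensive, because it can reach prefixes that are rare in the real experiment. We therefore define the *stopped rehearsal*. It aborts and outputs $\bot$ as soon as its current prefix $z$ satisfies $R(z)<Q(z)/8$. This test does not involve the unknown type. If it finishes without aborting, it outputs the view $(\tau,u)$.

Let $C'\subseteq C$ be the set of types that agree with the answers of the real user. The *progress* of the stopped rehearsal is
$$\frac1{\sqrt{|C'|}}-\frac1{\sqrt{|C|}}\ \ge 0 .$$

**Lemma 4.** *Let the answers be exact and the real type uniform in $C$. Let $G$ be the expected progress of the stopped rehearsal, and let $\tilde Q_x$ be its output distribution on type $x$. Then it makes at most $\frac8k\sum_{x\in C}c_x$ queries in expectation, and*
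$$\frac1k\sum_{x\in C}h^2(P_x,\tilde Q_x)\le41\,G .$$

*Proof.* The real user is queried only at prefixes with $Q(z)\le8R(z)$. Summing over the prefixes at which this happens gives the bound on the queries.

Let $B$ be the set of complete records that have an aborting prefix, possibly the record itself. Summing over the minimal aborting prefixes gives $R(B)\le Q(B)/8$.

We apply (5) with $f=\frac43\varphi(p)$ outside $B$ and $f=-1$ on $B$. By Lemma 2 and $\varphi\le1$, we have $\mathbb E_R[f]\ge\frac43\Lambda-\frac73R(B)$. Therefore,
$$\frac\Lambda3+\Big(1-\frac1e-\frac7{24}\Big)Q(B)\le\mathbb E_Q\big[(F(p)-1)\mathbf 1_{Z\notin B}\big].$$
The coefficient of $Q(B)$ exceeds $1/3$.

Condition on a record $Z\notin B$ under $Q$. By (2), the type $X$ is uniform in $C'$. Since $p_Z$ is a probability distribution, the conditional mean of $p$ is at most $1/|C'|$. By Lemma 3, the conditional mean of $F(p)-1$ is thus at most $F(1/|C'|)-1$, which is at most $12$ times the progress. As the progress is also nonnegative on $B$, we obtain
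$$\Lambda+Q(B)\le36\,G .$$

Replacing the rehearsed record by $\bot$ on $B$ adds at most $R(B)+Q(B)$ to $h^2(R,Q)$. Passing from records to views does not increase the distance. By (3), the error is at most $\Lambda+\frac98Q(B)\le41\,G$. □

## 6 The Rehearsal Algorithm

We can now establish the main result.

**Theorem 1.** *Let the answers be exact. For every anonymous algorithm $A$ and every integer $K\ge1$, Algorithm 1 simulates $A$ with error at most $41/K$ and cost at most $8K\,c(A)$.*

**Algorithm 1** Repeated rehearsal

```
C ← V
Choose J uniformly from {1, ..., K}.
for i = 1, ..., J do
  Perform a stopped rehearsal on C.
  Remove from C all types that contradict an answer of the real user.
end for
Return the output of the last rehearsal.
```

*Proof.* Let the real type $X$ be uniform in $V$. Imagine that all $K$ rehearsals are performed, and let $V=C_1\supseteq\dots\supseteq C_{K+1}$ be the resulting sets. By (2) and induction, $X$ is uniform in $C_i$ given the first $i-1$ rehearsals. Hence Lemma 4 applies to each rehearsal, conditionally on the earlier ones.

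In particular, each rehearsal makes at most $8\,\mathbb E[c_X]=8\,c(A)$ queries in expectation.

On type $x$, the output distribution is a mixture of the distributions $\tilde Q_x$ belonging to the possible sets $C_J$. By convexity of $h^2$ and Lemma 4, the error is at most
$$\frac{41}K\sum_{i=1}^K\mathbb E\Big[\frac1{\sqrt{|C_{i+1}|}}-\frac1{\sqrt{|C_i|}}\Big]\le\frac{41}K .\qquad\square$$

With Lemma 1, we get the direct sum theorem.

**Corollary 1.** *Let the answers be exact and $0<\varepsilon\le1$. If an anonymous algorithm solves a task with cost $c$ and loss $\delta$, then a solo algorithm solves it with cost at most $8\lceil41/\varepsilon\rceil c$ and loss at most $(\sqrt\delta+\sqrt\varepsilon)^2$.*

### 6.1 Ignorant Algorithms

Solo algorithms are decision trees, and shallow trees can be learned from few users. This lets an ignorant algorithm compete with the anonymous opponent, up to an additive term that does not depend on $n$.

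**Corollary 2.** *Consider binary matrices and a loss function $\ell:\{0,1\}^m\times\Gamma\to[0,1]$. Let $c>0$ and $0<\varepsilon\le1$. There is an algorithm that knows $\ell$, $c$, and $\varepsilon$, but not the matrix, and makes at most*
$$dn+\mathcal O\big(2^d\,m\log(m+|\Gamma|)/\varepsilon^2\big)$$
*queries, where $d=\mathcal O(c/\varepsilon^2)$. Its loss is at most $2\delta+4\varepsilon$ whenever some anonymous algorithm has cost at most $c$ and loss $\delta$.*

*Proof.* Cut off the solo algorithm of Corollary 1 after $d=\lfloor8\lceil41/\varepsilon\rceil c/\varepsilon\rfloor$ queries. By Markov's inequality, this adds at most $\varepsilon$ to the loss. Fixing the coins gives a tree of depth at most $d$ with loss at most $2\delta+3\varepsilon$.

There are at most $(m+|\Gamma|)^{2^{d+1}}$ trees of depth at most $d$. Read the rows of $\mathcal O(2^d\log(m+|\Gamma|)/\varepsilon^2)$ users sampled with replacement, choose the best tree on the sample, and apply it to everybody. By Hoeffding's inequality and a union bound, its expected loss exceeds that of the best tree by at most $\varepsilon$. □

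### 6.2 A Matching Lower Bound

**Theorem 2.** *For every integer $K\ge1$, there are a binary matrix, a task, and an anonymous algorithm $A$ with loss $0$, such that every solo algorithm of cost at most $K\,c(A)$ has loss at least $1/(32K)$. Consequently, every simulation of this cost has error at least $1/(32K)$.*

*Proof.* Let $\eta=1/(8K)$ and $V=\{0,1\}^m$, where $m$ is even and large. Call $Y\subseteq V$ *dense* if it contains at least an $\eta/2$ fraction of every subcube obtained by fixing at most $m/2$ coordinates. The outputs are the dense sets. The loss is $1$ if the output contains the type of the user, and $0$ otherwise.

The algorithm $A$ selects each user independently with probability $\eta$ and reads the selected rows. The set $Y$ of these rows contains each type independently with probability $\eta$. By a Chernoff bound, $Y$ fails to be dense with probability at most $3^m\exp(-\eta2^{m/2}/8)\le\eta$. In that case, $A$ reads all rows. A user whose row $v$ was read receives the dense set $V\setminus\{v\}$, and every other user receives $Y$. The loss is $0$, and $c(A)\le2\eta m=m/(4K)$.

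A solo algorithm of cost at most $m/4$ stops within $m/2$ queries with probability at least $1/2$. Given its coins and the answers, the type is then uniform in a subcube with at most $m/2$ fixed coordinates. Any dense set contains the type with probability at least $\eta/2$, so the loss is at least $\eta/4$. The last claim follows from Lemma 1 with $\delta=0$. □

## 7 Noisy Answers

With noise, the posterior distribution of the real type is no longer uniform on a set, so the proof of Theorem 1 does not apply. We recover its bound up to logarithmic factors, with a budget in place of the expected cost.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. For arbitrary answer distributions, every anonymous algorithm with budget $T$ can be simulated with error $\varepsilon$ by a solo algorithm that always makes $\mathcal O(T\varepsilon^{-1}\log^2(1/\varepsilon))$ queries. Conversely, for every integer $K\ge1$ there is an instance with $T=1$ on which every simulation with at most $K$ queries has error at least $1/(12K)$.*

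The plan is to split the types into a set with a small leak and a remainder for which we can find a short list of candidates. In this section, rehearsals are never stopped. Each makes at most $T$ queries, even if the real type lies outside $C$.

**Lemma 5.** *For every nonempty $C$ and every distribution $M$ on records,*
$$\Lambda\le36\,\mathbb E_Q[\sqrt p]\qquad\text{and}\qquad\Lambda\le\frac{354}k\sum_{x\in C}h^2(Q_x,M).$$

*Proof.* Lemma 2 and (5) give $\Lambda/3\le\mathbb E_Q[F(p)-1]$. By Lemma 3, $F(s)-1\le12\sqrt s$ for all $s$, which proves the first bound.

For the second, let $g=e^{7\varphi(p)/6}\in[0,4]$. Lemma 2 and (5) give $\Lambda/6\le\mathbb E_Q[g-1]$. The function $\frac78g^{8/7}$ has second derivative at least $1/28$ on $(0,4]$, so
$$g-1+\frac{(g-1)^2}{56}\le\frac78\big(F(p)-1\big).$$
Fix $(x,z)$ and put $\Delta=\sqrt{Q_x(z)}-\sqrt{M(z)}$. Since $Q_x(z)-M(z)=2\Delta\sqrt{M(z)}+\Delta^2$, we have
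$$\big(Q_x(z)-M(z)\big)(g-1)\le M(z)\frac{(g-1)^2}{56}+56\Delta^2+3\Delta^2 .$$
Combining the two inequalities,
$$Q_x(z)(g-1)\le\frac78M(z)\big(F(p_z(x))-1\big)+59\Delta^2 .$$
Average over $x\in C$ and sum over $z$. The first term contributes at most $0$, because $F$ is concave and $F(1/k)=1$. □

### 7.1 Short Lists

We first show that if a rehearsal is accurate for one type, then it distinguishes this type from every type with a substantially different view, even from those outside $C$. Put $d_x=h(R_x,Q_x)$ for $x\in C$, and $d_x=0$ otherwise.

**Lemma 6.** *For $y\in C$ and $x\in V$, we have $h(P_x,P_y)\le d_x+4d_y+2h(Q_x,Q_y)$.*

*Proof.* For $x\in C$, this follows from $h(P_x,P_y)\le h(R_x,R_y)$ and the triangle inequality.

Let $x\notin C$. Modify the experiment $R_y$ by letting the marked user $u=\pi^{-1}(y)$ answer like type $x$, and let $W$ be the distribution of the record. As in (2), there is a function $\beta'$ with $R_y=\alpha_y\beta'$ and $W=\alpha_x\beta'$. Hence $W(z)Q_y(z)=R_y(z)Q_x(z)$ for all $z$, which implies $h(W,Q_y)=h(R_y,Q_x)$. It follows that
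$$h(R_y,W)\le d_y+h(R_y,Q_x)\le2d_y+h(Q_x,Q_y).$$

The record determines the views of both $u$ and $\rho(x)$. Under $R_y$, these have distributions $P_y$ and $P_x$. Under $W$, they have the same distribution, since exchanging $x$ and $y$ in $\pi$ swaps the two users and changes nobody's behavior. Thus $h(P_x,P_y)\le2h(R_y,W)$. □

**Lemma 7.** *Let $\mu$ be a distribution on a set $L\subseteq V$, and let $K\ge1$ be an integer. There is a solo algorithm with at most $KT$ queries such that*
$$\sum_x\mu(x)\,h^2(P_x,S_x)=\mathcal O\big(\log^2(2|L|)/K\big).$$

*Proof.* The types with $\mu(x)\ge1/(2|L|)$ have total mass at least $1/2$. They fall into $\mathcal O(\log(2|L|))$ classes, within each of which $\mu$ varies by a factor of at most $2$. Let $C=C(\mu)$ be a heaviest class and $\theta=\mu(C)$. Then $1/\theta=\mathcal O(\log(2|L|))$, and
$$\frac\theta{2k}\le\mu(x)\le\frac2k\qquad\text{for }x\in C.$$

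Consider a rehearsal on $C$ with a real type drawn from $\mu$. Put $M=\sum_x\mu(x)Q_x$ and $e_x=h(Q_x,M)$. The mutual information between the type and the record is
$$I(\mu)=\sum_x\mu(x)D(Q_x\|M)\ge\sum_x\mu(x)e_x^2 .$$
Let $x\sim\mu$, and let $y$ be independent and uniform in $C$. Then $\mathbb E[e_y^2]\le2I(\mu)/\theta$. By (3) and Lemma 5, $\mathbb E[d_y^2]\le354\,\mathbb E[e_y^2]$. Also, $\mathbb E[d_x^2]\le2\,\mathbb E[d_y^2]$. Since $h(Q_x,Q_y)\le e_x+e_y$, Lemma 6 gives

$$\mathbb E[h^2(P_x,P_y)]=\mathcal O\big(I(\mu)\log(2|L|)\big). \tag{6}$$

The algorithm starts with $\mu_1=\mu$ and chooses $J$ uniformly from $\{1,\dots,K\}$. For each $i<J$, it rehearses on $C(\mu_i)$ and lets $\mu_{i+1}$ be the posterior distribution of the type. If it meets an impossible record, it outputs $\bot$. Finally, it chooses $y$ uniformly from $C(\mu_J)$ and outputs a sample from $P_y$, which requires no query.

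By the chain rule, $\sum_{i=1}^K\mathbb E[I(\mu_i)]\le\ln|L|$. The claim follows from (6) and the convexity of $h^2$. □

### 7.2 Finding a List

**Lemma 8.** *Let $0<\varepsilon\le1/2$. There are a set $N\subseteq V$ and a solo algorithm that makes $\mathcal O(T\varepsilon^{-1}\log(1/\varepsilon))$ queries and outputs a list of at most $\lambda=\Theta(\varepsilon^{-4})$ types, such that*

*(a) $N$ is empty or $|N|\,\Lambda(N)\le\varepsilon n$, and*

*(b) on every type $x\notin N$, the list contains $x$ with probability at least $1-\varepsilon$.*

*Proof.* Say that a rehearsal on $C$ *nominates* the types $v\in C$ with $p_Z(v)\ge(\varepsilon/72)^2$. There are at most $(72/\varepsilon)^2$ of them.

We construct a sequence of rehearsals in advance, without any queries. The *score* $\sigma(x)$ is the sum, over the rehearsals chosen so far, of the probability that $x$ is nominated when it is the real type. Let $N=\{x:\sigma(x)<\ln(1/\varepsilon)\}$. As long as (a) fails, we append a rehearsal on the current set $N$.

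When this happens, Lemma 5 gives $\sum_{x\in N}\mathbb E_{Q_x}[\sqrt{p_Z(x)}]>\varepsilon n/36$. The outcomes in which $x$ is not nominated contribute at most $\varepsilon n/72$. Thus the total score in $N$ grows by at least $\varepsilon n/72$. No score ever exceeds $1+\ln(1/\varepsilon)$, so the construction ends after at most $72(1+\ln(1/\varepsilon))/\varepsilon$ steps.

The algorithm performs these rehearsals independently and lists all nominated types. A real type $x\notin N$ is missed with probability at most $e^{-\sigma(x)}\le\varepsilon$. □

It remains to decide whether to trust the list. We do this by drawing it twice.

*Proof of Theorem 3.* Let $a(x,y)$ be the probability that the list of Lemma 8 contains $y$ when the real type is $x$. Then $\sum_ya(x,y)\le\lambda$. Call $y$ *popular* if $\sum_xa(x,y)>\lambda/\varepsilon$. At most $\varepsilon n$ types are popular. For an unpopular $y$, the set
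$$L(y)=\{x:a(x,y)\ge\varepsilon/\lambda\}$$
has at most $\lambda^2/\varepsilon^2$ elements.

Let the real type $X$ be uniform in $V$. The simulation draws two independent lists and continues as follows.

1. If the lists share an unpopular type, it chooses the first such type $y$. It applies Lemma 7 to $L(y)$ with $K=\lceil\varepsilon^{-1}\ln^2(1/\varepsilon)\rceil$. The distribution $\mu$ is that of $X$, given that $y$ is chosen and $X\in L(y)$. If this event has probability zero, it outputs $\bot$.
2. Otherwise, it performs a fresh rehearsal on $N$ and outputs the view. If $N$ is empty, it outputs $\bot$.

The number of queries is as claimed. By convexity of $h^2$, we can bound the error separately on the following four events.

- *Case 1 occurs and $X\notin L(y)$.* Given $X=x$, this has probability at most $\sum_{y:\,a(x,y)<\varepsilon/\lambda}a(x,y)^2\le\varepsilon$. It contributes at most $2\varepsilon$.
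- *Case 1 occurs and $X\in L(y)$.* By Lemma 7, this contributes $\mathcal O(\varepsilon)$.
- *Case 2 occurs and $X\notin N$.* Then $X$ is popular or missing from one of the lists, which has probability at most $3\varepsilon$. This contributes at most $6\varepsilon$.
- *Case 2 occurs and $X\in N$.* By (3) and Lemma 8(a), this contributes at most $\varepsilon$.

The total error is $\mathcal O(\varepsilon)$, and rescaling $\varepsilon$ proves the upper bound.

For the lower bound, take two types and one item. Type $0$ always answers $0$, and type $1$ answers $1$ with probability $\eta=1/(2K)$. The algorithm $A$ asks each user once. Let $E$ be the set of views in which the other user answered $1$, so that $P_0(E)=\eta$ and $P_1(E)=0$.

Suppose that a simulation with at most $K$ queries outputs a view in $E$ with probability $r$ when it is given only zeros. Then $S_0(E)=r$ and $S_1(E)\ge r(1-\eta)^K\ge r/2$. Its error is therefore at least
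$$\frac12\Big((\sqrt\eta-\sqrt r)^2+\frac r2\Big)\ge\frac\eta6=\frac1{12K}.\qquad\square$$
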